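\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{When do the Jacobi moments determine the spectrum of a unitary matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Hermitian matrix Jacobi process is the radial part of a corner of a $d\times d$ unitary Brownian motion. We fix the spectrum of the unitary matrix and ask whether the resulting moments, for square corners of all sizes, determine this spectrum up to a rotation or a reflection of the circle. We prove that they do so for every spectrum if and only if $d\leq 8$. For each $d\geq 9$, we give a one-parameter family of pairs of non-congruent spectra for which the radial part of every corner even has the same distribution. In any dimension, the moments leave only finitely many congruence classes. They leave exactly one if the spectrum lies in an open half-circle, or if the quotients of the eigenvalues generate a torsion-free group. In these two cases the corners of sizes one and two are enough, provided that the trace does not vanish.
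\end{abstract}

\maketitle

\section{Reminder and motivation}
Let $(Y_t)_{t\geq0}$ be a Brownian motion on the unitary group $\mathcal U(d)$, $d\geq2$, started at the identity, and let $X_t$ be its upper-left $m\times p$ corner. The Hermitian matrix Jacobi process of Doumerc (\cite{Dou}) is $J_t=X_tX_t^\star$. Deleaval and Demni (\cite{DD}) computed the moments $\mathbb E(\tr[J_t^n])$. They found that, among all the partitions indexing the semi-group density, only the hooks contribute. Their formula was simplified in \cite{DHS}, and its large size limit was studied in \cite{DH}.

In these formulas, time enters only through the expectations of certain characters $\chi_\tau(Y_t)$. Here $\tau$ is a partition of length $l(\tau)\leq d/2$, and $\chi_\tau$ is the irreducible character of $\mathcal U(d)$ with highest weight
\begin{equation*}
(\tau_1,\dots,\tau_{l(\tau)},0,\dots,0,-\tau_{l(\tau)},\dots,-\tau_1).
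\end{equation*}
These characters form a thin family, and the hooks are a thin part of it. It is then natural to ask how much the moments remember of the unitary matrix.

The distribution of $Y_t$ is invariant under conjugation, so what has to be recovered is the spectrum. Accordingly, fix $\Lambda\in\mathcal U(d)$ and set $Y:=V\Lambda V^\star$, where $V$ is a Haar unitary matrix. If $X$ is the upper-left $m\times p$ corner of $Y$, we write
\begin{equation*}
J^{m,p}(\Lambda):=XX^\star,\qquad M_n^m(\Lambda):=\mathbb E\left(\tr\left[(J^{m,m}(\Lambda))^n\right]\right).
\end{equation*}
When $p=m$, the conditional expectation of $\tr[J_t^n]$ given the spectrum of $Y_t$ is thus $M_n^m(Y_t)$. Geometrically, the eigenvalues of $J^{m,m}(\Lambda)$ are the squared cosines of the principal angles between a uniformly distributed $m$-plane and its image under $\Lambda$.

We call $\Lambda$ and $\Lambda'$ \emph{congruent} if their spectra, counted with multiplicities, differ by a rotation or a reflection of the unit circle. We say that they \emph{have the same moments} if $M_n^m(\Lambda)=M_n^m(\Lambda')$ for all $n\geq1$ and $1\leq m\leq d/2$. Multiplying $Y$ by a phase or replacing it by $\overline Y$ does not change the eigenvalues of $XX^\star$, so congruent matrices have the same moments. Our first result says exactly in which dimensions the converse holds.

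\begin{teo}\label{Main}
\begin{enumerate}
\item[(i)] If $d\leq8$, two matrices of $\mathcal U(d)$ having the same moments are congruent.
\item[(ii)] Let $d\geq9$, $N:=d-3$, $\omega:=e^{2i\pi/N}$ and, for real $\varphi$,
\begin{equation*}
\Lambda_\varphi:=\mathrm{diag}\left(1,\omega,\omega^3,e^{i\varphi},e^{i\varphi}\omega,\dots,e^{i\varphi}\omega^{N-1}\right).
\end{equation*}
If $N\varphi\notin\pi\mathbb Z$, then $\Lambda_\varphi$ and $\Lambda_{-\varphi}$ are not congruent, but $J^{m,p}(\Lambda_\varphi)$ and $J^{m,p}(\Lambda_{-\varphi})$ have the same distribution for all $1\leq m,p<d$.
\end{enumerate}
\end{teo}

Part (i) only uses the moments of square corners, while part (ii) concerns the full distribution for every corner. Hence the threshold is the same for both kinds of data. In terms of representations, the characters $\chi_\tau$ separate the conjugacy classes of the projective unitary group up to inversion if and only if $d\leq8$, and in that case the hooks already do so.

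The spectra in (ii) spread around the circle and involve roots of unity. The next result shows that both features are unavoidable. Let $\Gamma(\Lambda)$ be the multiplicative group generated by the quotients of the eigenvalues of $\Lambda$.

\begin{teo}\label{General}
Let $d\geq2$, $\Lambda\in\mathcal U(d)$, and let $k$ be the least positive integer such that $\tr(\Lambda^k)\neq0$.
\begin{enumerate}
\item[(i)] The matrices $\Lambda'\in\mathcal U(d)$ such that $M_n^1(\Lambda')=M_n^1(\Lambda)$ for all $n$ satisfy $\Gamma(\Lambda')=\Gamma(\Lambda)$, and they fall into finitely many congruence classes.
\item[(ii)] Assume that $\Gamma(\Lambda)$ is torsion-free, or that the spectrum of $\Lambda$ lies in an open half-circle. If $\Lambda'\in\mathcal U(d)$ satisfies $M_n^m(\Lambda')=M_n^m(\Lambda)$ for all $n$ and all $m\leq\min(k+1,d/2)$, then $\Lambda'$ is congruent to $\Lambda$.
\end{enumerate}
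\end{teo}

Multiple eigenvalues are allowed, and the assumption in (ii) bears on $\Lambda$ only. For the Jacobi process we get:

\begin{cor}\label{Process}
Let $d\geq4$ and $t>0$. Almost surely, the conditional moments $M_n^1(Y_t)$ and $M_n^2(Y_t)$, $n\geq1$, determine $Y_t$ up to congruence among all the matrices of $\mathcal U(d)$.
\end{cor}

We know of no earlier work on this question. The closest result concerns the distribution of the complex entry $Y_{11}$, known as the numerical shadow or numerical measure of $\Lambda$ (\cite{DGHPZ}, \cite{GS}). It determines the spectrum, because $\mathbb E(Y_{11}^n)$ is proportional to the complete symmetric polynomial $h_n$ of the eigenvalues (\cite[Proposition 5.1]{DGHPZ}). Taking the radial part removes the phase. As we shall see, the corner of size one then gives only the moduli $|h_n|$, so that we face a phase retrieval problem. Its classical model is the theory of homometric sets (\cite{Pat}, \cite{RS}), recently used in \cite{NN} for a different inverse problem on matrices. From that theory comes the idea of reflecting only one part of a configuration, which underlies Theorem \ref{Main} (ii).

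Section 2 converts the moments into hook characters and extracts a few simple invariants from them. Theorem \ref{Main} is proved in Section 3, and Theorem \ref{General} and its corollary in Section 4. A short final section compares these results with the large size limit.

\section{The moments and the hook characters}
Throughout, a prime marks the quantities attached to $\Lambda'$.

\subsection{From the moments to the characters}
Let $1\leq m\leq d/2$. Denote by $(P_j)_{j\geq0}$ the orthonormal polynomials for the weight $(1-x)^{d-2m}$ on $[0,1]$, and by $\langle\cdot,\cdot\rangle$ the corresponding inner product. The symmetric Jacobi polynomials are
\begin{equation*}
P_\tau(x_1,\dots,x_m):=\frac{\det(P_{\tau_i+m-i}(x_j))_{i,j=1}^m}{\prod_{i<j}(x_i-x_j)},\qquad l(\tau)\leq m.
\end{equation*}
We use two classical facts (\cite{BK}, see also \cite{OO}). First, the $L^2$ space of the Grassmannian of $m$-planes in $\mathbb C^d$ is the multiplicity-free sum of the irreducible representations $\pi_\tau$, $l(\tau)\leq m$, with characters $\chi_\tau$. These characters are real. Second, the spherical function of $\pi_\tau$ takes at $Y\in\mathcal U(d)$ the value $P_\tau(x)/P_\tau(1^m)$, where $x$ lists the squared singular values of the upper-left $m\times m$ corner of $Y$ and $1^m=(1,\dots,1)$.

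We write $\chi_{a,b}$ for the character associated with the hook $(a+1,1^b)$.

\begin{pro}\label{Char}
\begin{enumerate}
\item[(i)] Let $m\leq d/2$. Then $M_n^j(\Lambda)=M_n^j(\Lambda')$ for all $n\geq1$ and $j\leq m$ if and only if $\chi_{a,b}(\Lambda)=\chi_{a,b}(\Lambda')$ for all $a\geq0$ and $0\leq b<m$.
\item[(ii)] If $\chi_\tau(\Lambda)=\chi_\tau(\Lambda')$ whenever $l(\tau)\leq d/2$, then $J^{m,p}(\Lambda)$ and $J^{m,p}(\Lambda')$ have the same distribution for all $1\leq m,p<d$.
\end{enumerate}
\end{pro}

{\it Proof}: By Schur's lemma, $\mathbb E(\pi_\tau(Y))$ is the scalar $\chi_\tau(\Lambda)/\chi_\tau(I_d)$. If $x$ is the spectrum of $J^{m,m}(\Lambda)$, it follows that
\begin{equation*}
\mathbb E(P_\tau(x))=P_\tau(1^m)\,\chi_\tau(\Lambda)/\chi_\tau(I_d).
\end{equation*}
Next we recall why only hooks contribute (\cite{DD}, \cite{DHS}). The product of $\det(P_{m-i}(x_j))$ by $\sum_jx_j^n$ is the sum of the $m$ determinants in which one polynomial $P_{m-1-b}$ is replaced by $x^nP_{m-1-b}$. Expanding the latter in the basis $(P_j)$ gives
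\begin{equation*}
P_\emptyset\sum_{j=1}^mx_j^n=P_\emptyset\sum_{j=0}^{m-1}\langle x^nP_j,P_j\rangle+\sum_{\substack{a\geq0,\ 0\leq b<m\\ a+b+1\leq n}}(-1)^b\langle x^nP_{m-1-b},P_{m+a}\rangle P_{(a+1,1^b)}(x),
\end{equation*}
where $P_\emptyset$ is a nonzero constant. Thus $M_n^m$ is an affine combination of the $\chi_{a,b}$ with $b<m$ and $a+b+1\leq n$. For $n\geq m$, the coefficient of $\chi_{n-m,m-1}$ is a nonzero multiple of $\langle x^nP_0,P_n\rangle\neq0$. Induction on $m$, and then on $n$, proves (i).

For (ii), let $W$ be a $p$-plane. If $f$ belongs to the component $\pi_\tau$ of the functions on the Grassmannian of $p$-planes, where $l(\tau)\leq\min(p,d-p)$, then $\mathbb E(f(YW))=f(W)\chi_\tau(\Lambda)/\chi_\tau(I_d)$. Such functions span a dense subspace of the continuous ones, so $YW$ and $Y'W$ have the same distribution. Finally, if $W$ is spanned by the first $p$ basis vectors, then $J^{m,p}(\Lambda)$ is the upper-left $m\times m$ corner of the orthogonal projection onto $YW$. $\hfill\blacksquare$

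\subsection{A formula for the hook characters}
Set
\begin{equation*}
E(z):=\det(I_d-z\Lambda)=\sum_je_jz^j,\qquad H(z):=\frac1{E(z)}=\sum_jh_jz^j,
\end{equation*}
with $e_j=h_j=0$ for $j<0$. Note that $e_j$ is $(-1)^j$ times the usual elementary symmetric polynomial. A rotation of the spectrum by $c$ multiplies $e_j$ and $h_j$ by $c^j$, and the reflection $\Lambda\mapsto\overline\Lambda$ conjugates them. Since the eigenvalues have modulus one,
\begin{equation}\label{Inv}
|e_d|=1,\qquad e_{d-j}=e_d\,\overline{e_j}.
\end{equation}
For $a,b\geq0$, define
\begin{equation*}
S(a,b):=\sum_{j=0}^be_jh_{a+b+1-j}=-\sum_{j=0}^ah_je_{a+b+1-j},\qquad T(a,b):=\sum_{j\geq0}h_{a-j}\,\overline{e_{b-j}},
\end{equation*}
and $D(a,b):=|S(a,b)|^2-|T(a,b)|^2$. Exchanging the sequences $e$ and $h$ turns $D(a,b)$ into $D(b,a)$.

The first assertion below is an instance of Koike's formula for rational characters (\cite{Koi}). We give a direct proof.

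\begin{lem}\label{Hook}
If $b+1\leq d/2$, then $\chi_{a,b}(\Lambda)=D(a,b)$. If $\Lambda$ and $\Lambda'$ have the same moments, then $D(a,b)=D'(a,b)$ for all $a,b\geq0$.
\end{lem}

{\it Proof}: By \eqref{Inv}, $e_dT(a,b)=\sum_{j=d-b}^de_jh_{a+d-b-j}$. Since $EH=1$, this equals $-S(a,d-1-b)$ when $b<d$, whence
\begin{equation}\label{Anti}
D(a,b)=|S(a,b)|^2-|S(a,d-1-b)|^2=-D(a,d-1-b),\qquad b<d.
\end{equation}
When $b\geq d$, we have $S(a,b)=0$ and $|T(a,b)|=\mathbf 1_{\{b=a+d\}}$, which do not depend on $\Lambda$.

Now $S(0,b)=-e_{b+1}$ and $S(a+1,b)=S(a,b+1)-e_{b+1}S(a,0)$. By induction on $a$, each eigenvalue $z$ satisfies the first of the identities
\begin{equation*}
z^{d+a}=\sum_{j=0}^{d-1}S(a,j)z^{d-1-j},\qquad z^{-1-a}=\sum_{j=0}^{d-1}\overline{S(a,j)}z^j,
\end{equation*}
and the second follows by conjugation. In Weyl's formula for $\chi_{a,b}$, the numerator is the Vandermonde determinant with the exponents $d-1-b$ and $b$ replaced by $d+a$ and $-1-a$; the two reordering signs $(-1)^b$ cancel. For distinct eigenvalues, and then in general by continuity, we get
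\begin{equation*}
\chi_{a,b}(\Lambda)=\det\begin{pmatrix}S(a,b)&S(a,d-1-b)\\[2pt] \overline{S(a,d-1-b)}&\overline{S(a,b)}\end{pmatrix}=D(a,b).
\end{equation*}
The second assertion follows from Proposition \ref{Char} and \eqref{Anti}. $\hfill\blacksquare$

\subsection{Some invariants}
By Newton's identities, the integer $k$ of Theorem \ref{General} is the least $j\geq1$ with $e_j\neq0$, and also the least $j\geq1$ with $h_j\neq0$. Moreover $h_k=-e_k$.

\begin{lem}\label{Invariants}
The equalities $M_n^1(\Lambda)=M_n^1(\Lambda')$, $n\geq1$, hold if and only if $|h_n|=|h'_n|$ for all $n$, and then $k=k'$. If the moments agree for all $m\leq\min(k+1,d/2)$, the numbers
\begin{equation}\label{InvH}
|h_n|,\qquad\re(\overline{e_k}\,h_{n+k}\,\overline{h_n}),\qquad n\geq0,
\end{equation}
are the same for $\Lambda$ and $\Lambda'$. If they agree for all $m\leq d/2$, so are the numbers
\begin{equation}\label{InvE}
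|e_n|,\qquad\re(\overline{e_k}\,e_{n+k}\,\overline{e_n}),\qquad n\geq0.
\end{equation}
\end{lem}

{\it Proof}: The first assertion follows from $D(a,0)=|h_{a+1}|^2-|h_a|^2$. Under the second assumption, $D(a,k)=D'(a,k)$ by Proposition \ref{Char} and Lemma \ref{Hook}. Put $\rho_n:=\re(\overline{e_k}h_{n+k}\overline{h_n})$. Then
\begin{equation*}
D(a,k)=|h_{a+k+1}+e_kh_{a+1}|^2-|\overline{e_k}h_a+h_{a-k}|^2
\end{equation*}
equals $2(\rho_{a+1}-\rho_{a-k})$ plus a function of the moduli $|h_j|$. Since $\rho_0=-|h_k|^2$ and $\rho_n=0$ for $n<0$, all the $\rho_n$ are determined. Exchanging $e$ and $h$ gives \eqref{InvE}. $\hfill\blacksquare$

For complex numbers $y,w$, we write $y\perp w$ when $\re(y\overline w)=0$. We shall often use the implication
\begin{equation}\label{Perp}
|w|=|w'|\quad\text{and}\quad|y+w|=|y+w'|\quad\Longrightarrow\quad y\perp(w-w').
\end{equation}

\begin{lem}\label{Line}
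Assume that $\Lambda$ and $\Lambda'$ have the same moments, that $e_j=e'_j$ for $j<n$, and that $e_n\neq e'_n$. Then the products $e_jh_{n-j}$, $0<j<n$, all lie on the line $L:=\{y\in\mathbb C:\ y\perp(e_n-e'_n)\}$.
\end{lem}

{\it Proof}: We have $h_j=h'_j$ for $j<n$ and $h_n-h'_n=e'_n-e_n$. If $a+b+1=n$, then $T(a,b)=T'(a,b)$, so that $|S(a,b)|=|S'(a,b)|$. Since $|h_n|=|h'_n|$, \eqref{Perp} shows that $\sum_{j=1}^be_jh_{n-j}\in L$ for every $b<n$. Take differences in $b$. $\hfill\blacksquare$

\begin{rem}
The corner of size one is not enough in Theorem \ref{Main} (i). Take $w_1,w_2,w_3$ on the unit circle such that their squares form a scalene triangle, and consider the three spectra of size $5$ defined by
\begin{equation*}
H(z)=\frac{1-w_jz}{(1-w_1^2z^2)(1-w_2^2z^2)(1-w_3^2z^2)},\qquad j=1,2,3.
\end{equation*}
The moduli $|h_n|$ do not depend on $j$. However, a congruence between two of these spectra would induce a nontrivial symmetry of the triangle.
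\end{rem}

\section{Proof of Theorem \ref{Main}}

\subsection{The case $d\geq9$}
Suppose that an isometry of the circle maps the spectrum of $\Lambda_\varphi$ onto that of $\Lambda_{-\varphi}$. Each spectrum contains exactly one regular $N$-gon, so the isometry maps one polygon onto the other and preserves the triangle $\{1,\omega,\omega^3\}$. The arcs of this triangle are proportional to $1,2,N-3$, which are distinct because $N\geq6$. The isometry is therefore the identity. This forces $e^{2iN\varphi}=1$, which is excluded.

By Proposition \ref{Char} (ii), it remains to prove that $\chi_\tau(\Lambda_\varphi)=\chi_\tau(\Lambda_{-\varphi})$ for all $\tau$. The eigenvalues of $\Lambda_\varphi$ are distinct, and we choose their arguments $\theta_1,\dots,\theta_d$ to be
\begin{equation*}
2\pi s/N,\quad s\in\{0,1,3\},\qquad\text{and}\qquad\varphi+2\pi j/N,\quad0\leq j<N.
\end{equation*}
Let $\lambda$ be the highest weight of $\chi_\tau$ and set $I_\tau:=\{\lambda_j+(d+1)/2-j:\ 1\leq j\leq d\}$. Then $I_\tau=-I_\tau$, and Weyl's formula reads
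\begin{equation*}
\chi_\tau(\Lambda_\varphi)=\frac{\Delta_\varphi(I_\tau)}{\Delta_\varphi(I_\emptyset)},\qquad\Delta_\varphi(I):=\det(e^{i\nu\theta_j})_{\nu\in I,\,1\leq j\leq d}.
\end{equation*}
Hence it suffices to show that each $\Delta_\varphi(I_\tau)$ is an odd function of $\varphi$.

The set $(d+1)/2+\mathbb Z$ splits into $N$ classes modulo $N$. If $\nu$ belongs to the class $c$, its row has the form
\begin{equation*}
u_c+e^{i\nu\varphi}w_c,\qquad u_c\in\mathbb C^3\oplus0,\quad w_c\in0\oplus\mathbb C^N,
\end{equation*}
where $u_c$ and $w_c$ depend only on $c$. If $I_\tau$ misses a class, the last $N$ columns are dependent. If it has three elements in one class, their rows are dependent. In both cases the determinant vanishes for all $\varphi$.

Otherwise, exactly three classes contain two elements $\nu_r,\nu'_r$ of $I_\tau$, $r=1,2,3$, and every other class contains one. The exterior product of the rows $\nu_r$ and $\nu'_r$ is
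\begin{equation*}
2i\,e^{i(\nu_r+\nu'_r)\varphi/2}\sin\left(\frac{(\nu'_r-\nu_r)\varphi}2\right)u_c\wedge w_c.
\end{equation*}
These pairs already use three vectors $u_c$, so each remaining row contributes only its term $e^{i\nu\varphi}w_c$. The paired exponents form a symmetric set, and so do the unpaired ones. The phases therefore cancel, and
\begin{equation*}
\Delta_\varphi(I_\tau)=C_\tau\prod_{r=1}^3\sin\left(\frac{(\nu'_r-\nu_r)\varphi}2\right),
\end{equation*}
with $C_\tau$ independent of $\varphi$. This function is odd, and (ii) is proved. $\hfill\blacksquare$

\begin{rem}
The proof of Proposition \ref{Char} shows more. The conjugacy classes of $\Lambda_\varphi$ and $\Lambda_{-\varphi}$ induce the same Markov kernel on every Grassmannian. So the discrete-time Jacobi processes obtained by successive left multiplications with independent steps from either class have the same distribution.
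\end{rem}

\subsection{The case $d\leq8$: sparse polynomials and vanishing trace}
In the rest of this section, $d\leq8$ and $\Lambda,\Lambda'$ have the same moments. We may rotate or reflect each of them separately, and we call a quantity \emph{known} if it is the same for both. By \eqref{InvE}, $E$ and $E'$ have the same support. We rotate so that
\begin{equation*}
e_k=e'_k=:x>0.
\end{equation*}
By \eqref{Inv}, either $k=d$ or $k\leq d/2$. If $k=d$ or $k=d/2$, then $e_d=1$ and $E=E'$. We therefore assume $k<d/2$, so that $k\leq3$.

\smallskip
{\it (a) The support is $\{0,k,d-k,d\}$.} With $\gamma:=e_d$,
\begin{equation*}
E(z)=1+xz^k+x\gamma z^{d-k}+\gamma z^d.
\end{equation*}
Let $n$ be the least common multiple of $k$ and $d-k$, and put $s:=n/(d-k)$. The only nonnegative integer solutions of $ak+b(d-k)=n$ are $(n/k,0)$ and $(0,s)$. Hence $h_n=(-x)^{n/k}+(-x\gamma)^s$, and $\re(\gamma^s)$ is known. After a reflection if necessary, $\gamma'/\gamma$ is an $s$-th root of unity. Rotations by $k$-th roots of unity preserve $x$ and multiply $\gamma$ by all the $s$-th roots of unity. So $\Lambda$ and $\Lambda'$ are congruent.

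From now on we exclude this support.

\smallskip
{\it (b) $k=3$.} Then $d=8$ and $e_4\neq0$. Here we rotate instead so that $e_4=e'_4>0$, which gives $e_8=1$ and $e_5=\overline{e_3}$. Since $h_9=2e_4\overline{e_3}-e_3^3$, the number $\re(e_3^4)$ is known. A possible reflection and a rotation by a fourth root of unity then give $e_3=e'_3$, hence $E=E'$.

\smallskip
{\it (c) $k=2$ and $e_4\neq0$.} Then $d\in\{6,7,8\}$. As $e_d=e_4/\overline{e_{d-4}}$, the polynomial $E$ is determined by $x,e_3,e_4$. By \eqref{InvE}, $\re(e_4)$ is known, so we may assume $e_4=e'_4$. Then $e_6=e'_6$, since $e_6$ equals $e_4/x$, $0$ or $xe_4/\overline{e_4}$ for $d=6,7,8$ respectively.

Put $\eta:=e_3^2-(e'_3)^2$. If $\eta=0$, a rotation by $\pm1$ gives $E=E'$. This settles $d=6$, where $e_3^2=|e_3|^2e_6$. Assume now $\eta\neq0$. We have $e_6\perp\eta$: this is trivial for $d=7$, and for $d=8$ it holds because $\re(xe_5\overline{e_3})=\re(e_6\overline{e_3}^{\,2})$ is known. Besides,
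\begin{equation*}
h_4=x^2-e_4,\qquad h_6=e_3^2+x(2e_4-x^2)-e_6.
\end{equation*}
Since $|h_6|$ and $\re(h_6\overline{h_4})$ are known, $2e_4-x^2$ and $x^2-e_4$ are orthogonal to $\eta$, and so are $x^2$ and $e_4$. Thus $e_4$ is real and $(e'_3)^2=\overline{e_3}^{\,2}$. Reflecting $\Lambda'$ brings us back to $\eta=0$.

\smallskip
{\it (d) $k=2$ and $e_4=0$.} Then $d=8$ and $e_3\neq0$. Put $\gamma:=e_8$, $\rho:=|e_3|^2$ and $\kappa:=e_5/e_3$. By \eqref{Inv}, $|\kappa|=1$, $e_6=\gamma x$ and $e_3^2=\rho\gamma\overline\kappa$. Hence $x,\rho,\kappa,\gamma$ determine the spectrum up to a rotation by $\pm1$. By \eqref{InvE}, $\re(\kappa)$ is known, so we may assume $\kappa=\kappa'$, and then that $\gamma\neq\gamma'$. The relation $EH=1$ gives
\begin{equation*}
h_6=-x^3+\gamma(\rho\overline\kappa-x),\qquad h_7=xe_3(2\kappa-3x),\qquad h_9+xh_7=-e_3\left[x^2(\kappa-x)+\gamma(\rho\overline\kappa-2x)\right].
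\end{equation*}
By \eqref{InvH}, both $|h_9+xh_7|$ and $\re((h_9+xh_7)\overline{h_7})$ are known. Therefore $\eta:=(\gamma-\gamma')(\rho\overline\kappa-2x)$ is orthogonal to $\kappa-x$ and to $2\kappa-3x$, hence to $1$ and to $\kappa$.

If $\eta\neq0$, it follows that $\kappa$ is real and that $\gamma'=\overline\gamma$. If $\eta=0$, then $\kappa=1$ and $h_6=-x^3+\gamma x$, whence again $\gamma'=\overline\gamma$. In both cases a reflection finishes the proof.

\subsection{The case $d\leq8$: nonvanishing trace}
We are left with $k=1$. Suppose that $\Lambda$ and $\Lambda'$ are not congruent, and let $n\geq2$ be the first index with $e_n\neq e'_n$. We replace $\Lambda'$ by $\overline{\Lambda'}$ if this increases $n$. Let $L$ be the line of Lemma \ref{Line}. If $L=\mathbb R$, then $e'_n=\overline{e_n}$. By our choice of $\Lambda'$,
\begin{equation}\label{Max}
\text{we cannot have both}\quad L=\mathbb R\quad\text{and}\quad e_1,\dots,e_{n-1}\in\mathbb R.
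\end{equation}
Put $y:=e_2-h_2=2e_2-x^2$. From $EH=1$,
\begin{equation*}
h_1=-x,\qquad e_2+h_2=x^2,\qquad e_3+h_3=xy,\qquad4e_2h_2=x^4-y^2.
\end{equation*}

\smallskip
{\it First step: $n\geq5$.} If $n=2$, then $x^2\in L$. If $n=3$, then $e_2,h_2\in L$, so $x^2\in L$ and $e_2$ is real. If $n=4$, then $e_3,h_3,e_2h_2\in L$, so $y$ and $x^4-y^2$ belong to $L$. Since $x^4/y-y$ is nonreal for nonreal $y$, the number $y$ is real. One of $y$ and $x^4-y^2$ is nonzero, so $L=\mathbb R$ and $e_2,e_3$ are real. Each case contradicts \eqref{Max}.

Consequently $e_j=e'_j$ for $j\leq d/2$, and $\gamma:=e_d$ differs from $\gamma':=e'_d$. Let $l$ be the largest index $\leq d/2$ with $e_l\neq0$. By \eqref{Inv}, $n=d-l$, so $l\leq3$, and
\begin{equation}\label{Split}
E=Q+\gamma z^nQ^*,\qquad E'=Q+\gamma'z^nQ^*,\qquad Q(z):=\sum_{j=0}^le_jz^j,\quad Q^*(z):=\sum_{j=0}^l\overline{e_{l-j}}z^j.
\end{equation}
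For $j<n$, $h_j$ is the coefficient of $z^j$ in $1/Q$. The case $l=1$ was settled in (a).

\smallskip
{\it Second step: $l=2$ is impossible.} Here $n\in\{5,6\}$, and $L$ contains $xh_{n-1}$ and $e_2h_{n-2}$. These numbers do not both vanish, since the recurrence $h_j+xh_{j-1}+e_2h_{j-2}=0$ would then give $h_0=0$. By \eqref{Max}, $e_2$ is not real. With $w:=x^2/e_2$, we compute
\begin{equation*}
-\frac{xh_{n-1}}{e_2h_{n-2}}=w-1-\frac1{w-2}\quad\text{if }n=5,\qquad-\frac{xh_{n-1}}{e_2h_{n-2}}=w-1-\cfrac1{w-2-\cfrac1{w-1}}\quad\text{if }n=6.
\end{equation*}
Both functions preserve the open upper and lower half-planes. The quotient is thus nonreal, a contradiction.

\smallskip
{\it Third step: if $l=3$, then $Q$ factorizes.} Here $d=8$, $n=5$ and $e_5-e'_5=(\gamma-\gamma')\overline{e_3}$. For complex numbers $A,B$, \eqref{Perp} then yields
\begin{equation}\label{Rule}
|A+\gamma B|=|A+\gamma'B|\quad\Longrightarrow\quad A\overline B/e_3\in L.
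\end{equation}
Since $T(3,2)=T'(3,2)$, the modulus of $-S(3,2)=e_3h_3+\gamma(\overline{e_2}-x\overline{e_3})$ is known, whence $h_3(e_2-xe_3)\in L$. Together with Lemma \ref{Line}, this gives
\begin{equation}\label{Four}
h_4,\quad e_2h_3,\quad e_3h_2,\quad e_3h_3\ \in L,\qquad\text{where}\quad h_4=xe_3-xh_3-e_2h_2.
\end{equation}
These four numbers do not all vanish, because $xe_3\neq0$. By \eqref{Max}, $e_2$ and $e_3$ are not both real.

Suppose that $h_3=0$. Then $e_3=xy$, so $s:=y/x^2$ is nonreal, and
\begin{equation*}
\frac{2xh_4}{e_3h_2}=\frac{s^2+4s-1}{s(1-s)}=-1-\frac1s+\frac4{1-s}
\end{equation*}
is nonreal as well. This contradicts \eqref{Four}.

Hence $h_3\neq0$, and \eqref{Four} shows that $e_2/e_3$ and $h_2/h_3$ are real. If $e_2$ were zero, then $h_2=x^2$, so $h_3$ and $e_3=-x^3-h_3$ would be real. Therefore $e_3=ce_2$ with $c$ real, and $e_2$ is nonreal. As $h_3=-x^3+(2x-c)e_2$ is a real multiple of $h_2=x^2-e_2$, we get $c=x$. Then $h_4=x^4-e_2h_2$ and $e_3h_2=xe_2h_2$, so that $L=\mathbb R$ and $e_2(x^2-e_2)$ is real. In summary,
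\begin{equation*}
Q(z)=(1+xz)(1+e_2z^2),\qquad e_2\notin\mathbb R,\qquad\re(e_2)=x^2/2,
\end{equation*}
and the conclusion of \eqref{Rule} now reads $A\overline B/e_2\in\mathbb R$.

\smallskip
{\it Last step.} Put $\beta:=1-2|e_2|^2$. From \eqref{Split},
\begin{equation}\label{Series}
(1+xz)H(z)=\frac1{1+e_2z^2}-\gamma z^5\,\frac{x+z}{1+xz}\,(\overline{e_2}+\beta z^2)+O(z^9).
\end{equation}
By \eqref{InvH}, the moduli of the coefficients of this series are known. Those of $z^6$ and $z^8$ are
\begin{equation*}
-e_2^3-\gamma(1-x^2)\overline{e_2},\qquad e_2^4-\gamma(1-x^2)(\beta+x^2\overline{e_2}).
\end{equation*}
If $x\neq1$, then \eqref{Rule} shows that $e_2^3$ and $e_2^3(\beta+x^2e_2)$ are real. So $e_2$ is real, a contradiction.

If $x=1$, set $g:=1-|e_2|^2-e_2^3$. Since $e_2-e_2^2=|e_2|^2$, dividing \eqref{Series} by $1+z$ gives
\begin{equation*}
h_6=g+\gamma\overline{e_2},\qquad h_7=-g-\gamma(\overline{e_2}+\beta).
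\end{equation*}
By \eqref{Rule} applied to $h_6$, $e_2^3$ is real. As $\re(e_2)=1/2$, this means $e_2=e^{\pm i\pi/3}$, so $g=1$ and $\beta=-1$. By \eqref{Rule} applied to $h_7$, $(e_2-1)/e_2$ is real, which is false. This completes the proof of Theorem \ref{Main}. $\hfill\blacksquare$

\section{Proof of Theorem \ref{General}}
The partial fraction expansion of $H$ gives $h_n=f(n)$ for $n\geq0$, where
\begin{equation*}
f(n):=\sum_zr_z(n)z^n,\qquad n\in\mathbb Z.
\end{equation*}
The sum runs over the distinct eigenvalues, and $r_z$ is a nonzero polynomial whose degree is the multiplicity of $z$ minus one. We denote by $\tilde f$ and $\tilde r_z$ the corresponding objects for $\Lambda'$. Recall that the sequences $(n^jz^n)_{n\geq0}$ are linearly independent for distinct pairs $(j,z)$ with $z\neq0$.

The sequence $f$ solves the recurrence $\sum_je_jf(n-j)=0$ on $\mathbb Z$. Comparing this with $EH=1$ for $n=d-1,\dots,1$ shows that
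\begin{equation}\label{Zeros}
f(-1)=\dots=f(1-d)=0.
\end{equation}
Since the recurrence has order $d$, any solution having these zeros is a multiple of $f$.

\subsection{The group generated by the quotients}
Assume that the moments of size one agree. By Lemma \ref{Invariants} and linear independence, $|f|^2$ and $|\tilde f|^2$ have the same expansion in the sequences $n^jw^n$, and only elements $w\in\Gamma(\Lambda)$ occur in it.

Let $\psi$ be a homomorphism from the unit circle to itself, not necessarily continuous, which is trivial on $\Gamma(\Lambda)$. Set
\begin{equation*}
g(n):=\sum_z\psi(z)\tilde r_z(n)z^n,
\end{equation*}
where $z$ runs over the distinct eigenvalues of $\Lambda'$. The expansion of $|g|^2$ is obtained from that of $|\tilde f|^2$ by multiplying each term $n^jw^n$ by $\psi(w)$. Hence $|g|=|\tilde f|$ on $\mathbb Z$. In particular $g$ has the zeros \eqref{Zeros}, and it solves the recurrence attached to $\Lambda'$. It is thus a multiple of $\tilde f$, which means that $\psi$ is constant on the spectrum of $\Lambda'$, that is, trivial on $\Gamma(\Lambda')$. The characters of a discrete abelian group separate its points, so $\Gamma(\Lambda')\subseteq\Gamma(\Lambda)$. The reverse inclusion follows by symmetry.

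Now consider the tuples $(1,z_2,\dots,z_d)$ of points of the circle having the prescribed moduli $|h_n|$. They form a real algebraic set, which is countable since every $z_j$ lies in $\Gamma(\Lambda)$. A real algebraic set has finitely many connected components, so this one is finite. This proves (i).

\subsection{Interpolation and uniqueness}
Under the assumptions of (ii), we first rotate both matrices and choose real arguments $\theta_z$ of their eigenvalues with the following property:
\begin{itemize}
\item[$(*)$] among the differences $\theta_z-\theta_w$, where $z,w$ are both eigenvalues of $\Lambda$ or both eigenvalues of $\Lambda'$, any two that are congruent modulo $2\pi$ are equal.
\end{itemize}

Suppose that $\Gamma:=\Gamma(\Lambda)=\Gamma(\Lambda')$ is torsion-free. Being finitely generated, it is free abelian, so there is a homomorphism $z\mapsto\theta_z$ from $\Gamma$ to $\mathbb R$ with $e^{i\theta_z}=z$. Rotate both matrices so that $1$ is an eigenvalue. Then all the eigenvalues lie in $\Gamma$, and $(*)$ holds.

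Suppose instead that the spectrum of $\Lambda$ lies in an open half-circle. The support of the distribution of $Y_{11}$ is the convex hull of the spectrum, so our assumption says that $0$ is not in the support of the distribution of $|Y_{11}|^2$. This distribution is determined by the moments $M_n^1$, hence the spectrum of $\Lambda'$ lies in an open half-circle too. After rotations, all the arguments can be chosen in $]-\pi/2,\pi/2[$, and $(*)$ holds. Note that $k=1$ in this case.

In both cases, extend $f$ to the entire function $f(\zeta):=\sum_zr_z(\zeta)e^{i\theta_z\zeta}$, and similarly for $\tilde f$. For real $\zeta$, put
\begin{equation*}
u(\zeta):=\overline{e_k}\,f(\zeta+k)\overline{f(\zeta)},\qquad\tilde u(\zeta):=\overline{e'_k}\,\tilde f(\zeta+k)\overline{\tilde f(\zeta)}.
\end{equation*}
The functions $|f|^2-|\tilde f|^2$ and $\re(u-\tilde u)$ are exponential polynomials whose frequencies are among the differences in $(*)$. By \eqref{InvH}, they vanish at the nonnegative integers. By $(*)$ and linear independence, they vanish on $\mathbb R$.

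Thus $u$ and $\tilde u$ have the same modulus and the same real part, that is, $(\tilde u-u)(\tilde u-\overline u)=0$ on $\mathbb R$. Both factors are real-analytic, so one of them vanishes identically. Reflecting $\Lambda'$ if necessary, we may assume $\tilde u=u$. Dividing by $|f|^2=|\tilde f|^2$, we find that the meromorphic function $F:=\tilde f/f$ satisfies
\begin{equation*}
F(\zeta+k)=cF(\zeta),\qquad c:=\overline{e_k}/\overline{e'_k}.
\end{equation*}
Since $F$ is regular at the origin with $F(0)=1$, it is regular at $kj$ with $F(kj)=c^j$. Hence
\begin{equation}\label{End}
h'_{kj}=c^jh_{kj},\qquad j\geq0.
\end{equation}

If $k=1$, this says that $\Lambda'$ and $c\Lambda$ have the same spectrum. If $k>1$, we are in the torsion-free case, and $z\mapsto z^k$ is injective on $\Gamma$. Comparing the frequencies and the degrees of their coefficients in \eqref{End}, we see that $(\Lambda')^k$ and $c\Lambda^k$ have the same spectrum. As $1$ is an eigenvalue of $\Lambda$, we have $c=w^k$ for an eigenvalue $w$ of $\Lambda'$. By injectivity again, $\Lambda'$ and $w\Lambda$ have the same spectrum. The theorem is proved. $\hfill\blacksquare$

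\subsection{The Brownian case: proof of Corollary \ref{Process}}
For $t>0$, the eigenvalues $z_1,\dots,z_d$ of $Y_t$ have a joint density. Almost surely, their sum is nonzero and $\prod_jz_j^{n_j}\neq1$ for every nonzero $(n_j)\in\mathbb Z^d$. Then $k=1$ and $\Gamma(Y_t)$ is torsion-free, so Theorem \ref{General} (ii) applies. $\hfill\blacksquare$

\section{Asymptotics}
The uniqueness proved above is a finite-size phenomenon, as a standard freeness argument shows. Let $d\to\infty$ with $m/d$ and $p/d$ converging in $]0,1[$, and assume that the empirical spectral distribution of $\Lambda$ converges to a measure $\mu$. Then $Y$ converges in $\star$-distribution to a unitary $\mathsf u$ with distribution $\mu$, which is free from the limits $\mathsf p,\mathsf q$ of the coordinate projections of ranks $m$ and $p$ (\cite[Lecture 23]{NS}).

Suppose that $\int z\,\mu(dz)=0$. Then $\mathsf u$ and $\mathsf u^\star$ are centered, and the definition of freeness shows that $\mathsf p$ and $\mathsf u\mathsf q\mathsf u^\star$ are free. The normalized moments of $J^{m,p}(\Lambda)$ therefore have the same limits as those of the Jacobi unitary ensemble (\cite{Col}), whatever the centered measure $\mu$. Yet, for each $d$, an arbitrarily small perturbation of $\Lambda$ is determined up to congruence by its corners of sizes one and two.

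Our results do not give the list of all the ambiguous spectra when $d\geq9$. In particular, we do not know whether each of them contains a regular polygon.

\end{document}
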